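\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\cost}{\operatorname{cost}}

\title{A Sharp Inequality for Continuous Unions, with Applications to
Parametric Families and Multitask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a function class depends on a parameter in a Lipschitz manner. We
ask by how much the Rademacher complexity of the union over all parameters can
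exceed that of the most complex individual class. The worst case is determined
up to universal constants for every compact metric space of parameters, every
sample size and all values of the strong and weak parameters. It is the smaller
of two quantities: the bound given by a single covering, and a version of
Talagrand's chaining functional in which each link pays a fixed toll. For one
real parameter the loss is of order $\log^* n$, even if the dependence is
analytic. For convex parameter sets of entropy $\eta^{-p}$, $0<p<2$, it is of
order $\ln\ln n$. No uncountable parameter space admits a loss independent of $n$.
\end{abstract}

\noindent\textbf{Keywords:} Generic chaining, iterated logarithm, multitask
learning, Rademacher complexity, unions of classes.

\section{Introduction}

The Rademacher complexity of a class $\cF$ of real functions on a sample
$\bx=(x_1,\dots,x_n)$ is
\[
\cR(\cF,\bx)=\frac2n\,\EE\sup_{f\in\cF}\sum_{i=1}^n\epsilon_if(x_i),
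\]
where the $\epsilon_i$ are independent uniform signs. It controls the estimation
error uniformly over $\cF$ \citep{BM}, and it depends only on the set of vectors
$(f(x_1),\dots,f(x_n))$. For nonempty bounded $A\subset\RR^n$ we therefore write
\[
h(A)=\sup_{z\in A}\langle\epsilon,z\rangle\quad\text{and}\quad w(A)=\EE\,h(A).
\]
Our statements about $w$, and their proofs, are equally valid for standard
normal $\epsilon_i$. The letters $c$ and $C$ denote positive universal
constants, and $X\asymp Y$ means $cY\le X\le CY$.

\citet{MPR14} showed that many bounds for structured sparsity and dictionary
learning follow from one inequality for finite unions.

\begin{lemma}\label{lem:finite}
If $A_1,\dots,A_M$ lie in the Euclidean ball of radius $R$ about the origin, then
\[
w\Big(\bigcup_mA_m\Big)\le\max_mw(A_m)+4R\sqrt{\ln M}.
\]
\end{lemma}

Up to normalization, $\max_mw(A_m)$ and $R$ are their strong and weak
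parameters. Their last example, subspace learning, is a union over a continuum.
They treat it by passing to a finite net, and this leaves a logarithm in the
bound. Such logarithms are usually removed by chaining. Can Lemma
\ref{lem:finite} be chained? More precisely, what is the best inequality of this
type for a continuum of sets?

Let $(\Theta,d)$ be a compact metric space and let $S,R>0$. We call nonempty
compact sets $A_\theta\subset\RR^n$, $\theta\in\Theta$, an \emph{$(S,R)$-family} if
\[
w(A_\theta)\le S,\qquad\sup_{z\in A_\theta}\|z\|\le R,\qquad
d_H(A_\theta,A_{\theta'})\le d(\theta,\theta')
\]
for all $\theta,\theta'$, where $d_H$ is the Euclidean Hausdorff distance.
Replacing $d$ by $\min(d,2R)$ does not change this notion, so we always assume
that the diameter $\Delta$ of $\Theta$ is at most $2R$. The best possible
remainder term is the \emph{excess}
\[
\cE=\cE(\Theta,S,R,n)=\sup\Big\{w\Big(\bigcup_\theta A_\theta\Big)
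-\sup_\theta w(A_\theta):(A_\theta)\text{ is an $(S,R)$-family}\Big\}.
\]

Two functionals describe it. With $N(\eta)$ the least number of closed balls of
radius $\eta$ which cover $\Theta$, the first is the bound obtained from a single net,
\[
\Omega=\inf_{\eta>0}\Big(R\sqrt{\ln N(\eta)}+\eta\sqrt n\Big).
\]
For the second let $\kappa=\lfloor\log_2n\rfloor$ and $N_k=2^{2^k}$. A sequence
$V=(V_0,\dots,V_\kappa)$ of nonempty subsets of $\Theta$ is \emph{admissible} if
$|V_0|=1$ and $|V_k|\le N_k$. Set
\[
\cost_V(\theta)=\min_{\mathcal P}\sum_{[a,b]\in\mathcal P}
\Big(S+2^{b/2}d(\theta,V_a)\Big),\qquad
\Gamma=\inf_{V\text{ admissible}}\ \sup_{\theta\in\Theta}\cost_V(\theta),
\]
where $\mathcal P$ runs over the partitions of $\{0,\dots,\kappa\}$ into
intervals of integers. With $S=0$ and intervals consisting of single points this
is the functional $\gamma_2$ of generic chaining \citep{Tal14}, truncated at
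$\kappa$. In $\Gamma$ every link of the chain pays a toll $S$, and the chain may
skip levels to save tolls. Our main result is the following.

\begin{theorem}\label{thm:main}
For all $\Theta$, $S$, $R$ and $n$ we have $\cE\asymp\min(\Omega,\Gamma)$.
\end{theorem}

Since $\Gamma\ge S$, a single net is optimal as long as the remainder it
produces does not exceed the strong parameter. Beyond this point chaining
may help, but its tolls cannot be avoided by any other argument.

For finitely many parameters the answer has a closed form. For $t\ge1$ let
$\ell_0(t)=t$ and $\ell_{J+1}(t)=\max(1,\ln\ell_J(t))$, and let $\log^*t$ be the
least $J\ge1$ with $\ell_J(t)=1$.

\begin{corollary}\label{cor:ball}
Let $\Theta$ be the unit ball of a normed space of dimension $D\le n$, with
$d(\theta,\theta')=R\|\theta-\theta'\|$. Then
\begin{equation}\label{eq:ball}
\cE\asymp\min_{J\ge1}\Big((J-1)S+R\sqrt{D\,\ell_J(n/D)}\Big).
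\end{equation}
Explicitly, $\cE\le2(J-1)S+18R\sqrt{D\,\ell_J(n/D)}$ for every $J\ge1$.
\end{corollary}

To read this for classes $\cF_\theta$ let $\|f\|_\bx^2=\frac1n\sum_if(x_i)^2$
and $\fS=\sup_\theta\cR(\cF_\theta,\bx)$. Suppose that every $f\in\cF_\theta$
satisfies $\|f\|_\bx\le\fW$ and lies within $\|\cdot\|_\bx$-distance
$\fW\|\theta-\theta'\|$ of $\cF_{\theta'}$. Then for every $J\ge1$
\begin{equation}\label{eq:classes}
\cR\Big(\bigcup_\theta\cF_\theta,\bx\Big)\le(2J-1)\fS
+36\,\fW\sqrt{\frac{D\,\ell_J(n/D)}{n}}.
\end{equation}
The covering argument is the case $J=1$. Each further payment of $2\fS$ buys one
more iteration of the logarithm, and by \eqref{eq:ball} the best choice of $J$
is optimal. If $D=1$, $\fW=1$ and $\fS$ is of order $1/\sqrt n$, then covering
gives $\sqrt{\ln n/n}$, while the true worst case is $\log^*n/\sqrt n$.

Earlier results suggest a simpler answer, namely
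$w(\bigcup A_\theta)\le C(S+\gamma_2(\Theta,d))$. For sets consisting of one
point this is the generic chaining bound. \citet[Theorem 3.5]{KMR} prove it for
ellipsoids, with $d$ the operator norm distance of the defining matrices.
Corollary \ref{cor:ball} shows that for general sets it fails already on an
interval. The chain rules of \citet{Mau14} and \citet{CR} are free of logarithms,
but they involve an additional quantity, which requires the complexity of an
increment between two parameters to be proportional to their distance. The chain
rule of \citet{TJJ} uses only the largest individual complexity, as we do, and
loses a factor $\ln n$. A version of Lemma \ref{lem:finite} for uniformly bounded
classes appears in \citet{GRS}. To our knowledge the functional $\Gamma$,
Theorem \ref{thm:main} and the bounds \eqref{eq:classes} with $J\ge2$ are new.
The theorem concerns the worst family on a given space; a particular family may
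of course do better, as the ellipsoids show.

Several ingredients of the proof are borrowed. Concentration is applied to the
links of a chain as in \citet{Mau14}. Trees of separated balls are a classical
tool for majorizing measures \citep{Tal87,GZ}, and Lemma \ref{lem:nets} is a
version of the classical theory which we prove by the interpolation method of
\citet{vH}. Counting the drops in the depth of a tree is familiar from the
mistake bound of \citet{Lit}. The new steps are Lemma \ref{lem:family}, which
makes a union collect the strong parameter once for each generation of a
suitable tree, and Lemma \ref{lem:tolls}, which shows that such trees account
for all the tolls.

Section \ref{sec:theory} proves Theorem \ref{thm:main}. Section \ref{sec:appl}
evaluates it in examples and proves Corollary \ref{cor:ball}. The proof of Lemma
\ref{lem:nets} is in the appendix.

\section{Theory}\label{sec:theory}

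We prove the upper bound, then give two constructions of families, and finally
show that one of them always matches the upper bound. We may assume $\Delta>0$,
since otherwise $\cE=\Omega=0$.

\subsection{The Upper Bound}

We use one known fact. If $A$ lies in the ball of radius $\rho$ about the origin
and $\beta\ge0$, then
\begin{equation}\label{eq:mgf}
\ln\EE\,e^{\beta(h(A)-w(A))}\le2\beta^2\rho^2 .
\end{equation}
For signs this is derived in the appendix of \citet{MPR14}; for normal variables
see \citet[Theorem 5.5]{BLM}. It implies
$\Pr\{h(A)>w(A)+s\}\le e^{-s^2/(8\rho^2)}$. It also gives Lemma \ref{lem:finite}
for all $M\ge1$, with remainder $\inf_\beta(\beta^{-1}\ln M+2\beta R^2)$.

Applying Lemma \ref{lem:finite} to an $\eta$-net and using
$\EE\|\epsilon\|\le\sqrt n$ we get $\cE\le4\Omega$. To prove $\cE\le C\Gamma$ fix
an $(S,R)$-family and define for $x,y\in\Theta$ the set of links
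\begin{equation}\label{eq:links}
B(x,y)=\{z'-z:z\in A_x,\ z'\in A_y,\ \|z'-z\|\le d(x,y)\}.
\end{equation}
Then $A_y\subset A_x+B(x,y)$, and $w(B(x,y))\le2S$ by the symmetry of $\epsilon$.
Let $V$ be admissible and let $Z\ge0$ be the least number such that
\[
h(B(x,y))\le2S+Z\,2^{k/2}d(x,y)\quad
\text{for all }k\le\kappa\text{ and }x,y\in V_0\cup\dots\cup V_k.
\]
A union bound gives $\Pr\{Z>u\}\le\sum_k4N_k^2e^{-2^ku^2/8}$, so $\EE Z\le C$.

Given $\theta$, let $[a_1,b_1],\dots,[a_J,b_J]$ be an optimal partition, in
increasing order. Let $x_j\in V_{a_j}$ be nearest to $\theta$ and let
$\delta_j=d(\theta,x_j)$. Since $a_{j+1}=b_j+1\le b_{j+1}$ and $b_J=\kappa$,
\begin{align*}
h(A_\theta)&\le h(A_{x_1})+\sum_{j<J}\Big(2S+Z\,2^{a_{j+1}/2}(\delta_j+\delta_{j+1})\Big)
+\|\epsilon\|\delta_J\\
&\le h(A_{x_1})+\big(2+3Z+2^{-\kappa/2}\|\epsilon\|\big)\cost_V(\theta).
\end{align*}
The point $x_1\in V_0$ does not depend on $\theta$, and
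$\EE\|\epsilon\|\le2^{(\kappa+1)/2}$. Taking the supremum over $\theta$, the
expectation and the infimum over $V$ gives $\cE\le C\Gamma$.

\subsection{The Optimality of a Single Net}

\begin{lemma}\label{lem:single}
We have $\cE\ge\Delta/3$ and $\cE\ge c\min(\Omega,S)$.
\end{lemma}

\begin{proof}
Throughout we write $\mu=\EE|\epsilon_1|\in[3/4,1]$. Let $\theta_0$ be an
endpoint of a diameter and let $A_\theta$ consist of the point
$(d(\theta,\theta_0)-\Delta/2,0,\dots,0)$. This shows $\cE\ge\mu\Delta/2\ge\Delta/3$.

Let $t=\min(\Omega,S)$, which we may assume positive. Since
$t\le\Delta\sqrt n\le2R\sqrt n$, the case $n=1$ is settled. For $n\ge2$ set
\[
\eta=\frac{t}{2\sqrt n},\qquad p=\lfloor n/2\rfloor\ge n/3,\qquad
m=\min\big(p,\lfloor\log_2N(\eta)\rfloor\big).
\]
The definition of $\Omega$ gives $R\sqrt{\ln N(\eta)}\ge t/2$. Hence
$N(\eta)\ge2$ and $m\ge t^2/(12R^2)$. Choose points $\theta_\sigma$,
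$\sigma\in\{-1,1\}^m$, at mutual distances greater than $\eta$. The functions
$\phi_\sigma(\theta)=(1-2d(\theta,\theta_\sigma)/\eta)_+$ have disjoint supports.
In $\RR^m\times\RR^p\subset\RR^n$ define
\[
A_\theta=\Big\{\frac t8\Big(\frac\sigma m,\ \phi_\sigma(\theta)\frac{\sigma'}p\Big):
\sigma\in\{-1,1\}^m,\ \sigma'\in\{-1,1\}^p\Big\}.
\]
Each of these vectors has norm at most $(t/8)\sqrt{2/m}\le R$ and, as a function
of $\theta$, Lipschitz constant at most $\frac12\sqrt{n/p}\le1$. Also
$w(A_\theta)\le t/4\le S$. So this is an $(S,R)$-family.

Let $Y$ and $Y'$ be the averages of $|\epsilon_i|$ over the two blocks of
coordinates. Then $h(\bigcup A_\theta)=(t/8)(Y+Y')$. For fixed $\theta$ there is
a $\sigma$ such that all the other functions $\phi$ vanish at $\theta$. With
$U=\frac1m\sum_{i\le m}\sigma_i\epsilon_i\le Y$ we have
$h(A_\theta)\le(t/8)\max(Y,U+Y')$, so
\[
h\Big(\bigcup_{\theta'}A_{\theta'}\Big)-h(A_\theta)\ge\frac t8\min(Y',Y-U)
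\ge\frac t8\min(Y,Y')\,1_{\{U\le0\}}.
\]
By symmetry the expectation is at least $(t/16)\EE\min(Y,Y')$. By concavity of
the minimum this is at least $(t/16)\EE\min(|\epsilon_1|,|\epsilon_2|)$.
\end{proof}

\subsection{From Trees to Families}

In the last construction the parameter records a choice made in the first block
of coordinates, and the second block is available only to vectors which agree
with this record. We now iterate the device.

By a \emph{tree} we mean a finite rooted tree with the following data. Each node
$v$ has a center $x_v\in\Theta$ and a radius $r_v>0$. Each inner node $v$ has a
level $l(v)\in\{0,\dots,\kappa-1\}$ and exactly $N_{l(v)}$ children. Levels
increase strictly along branches, and distinct children $u,u'$ of $v$ satisfy
\begin{equation}\label{eq:tree}
d(x_u,x_v)+2r_u\le r_v,\qquad d(x_u,x_{u'})\ge2r_u+2r_{u'}.
\end{equation}
Thus radii at least halve from parent to child, and below the root they are at
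most $\Delta/2$. Taking minima over the branches $(v_0,\dots,v_m)$ from the root
to a leaf, we define
\[
\len(\tau)=\min\sum_{j<m}2^{l(v_j)/2}r_{v_{j+1}},\qquad
\operatorname{depth}(\tau)=\min m .
\]
Let $s_k=2^{-k/2}S$. A tree is \emph{wide} if $r_v\ge s_{l(v)}$ at every inner
node. We write $L$ for the supremum of the lengths of all trees and $H$ for the
largest depth of a wide tree. Both are finite.

\begin{lemma}\label{lem:family}
We have $L\le8\cE$ and $SH\le8\cE+9S$.
\end{lemma}

\begin{proof}
Fix a tree $\tau$. For each node $u$ other than the root let
\[
\psi_u(\theta)=\min\big(1,(2-d(\theta,x_u)/r_u)_+\big).
\]
If $\psi_u(\theta)>0$, then by \eqref{eq:tree} the functions of the siblings of
$u$ vanish at $\theta$, and that of the parent, unless it is the root, equals
$1$. So the nodes with $\psi_u(\theta)>0$ form a path $u_1,\dots,u_p$, possibly
empty, which starts at a child of the root. In particular
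$\sum_ur_u\psi_u(\theta)\le\Delta\le2R$. We claim that
\begin{equation}\label{eq:lip}
\sum_ur_u|\psi_u(\theta)-\psi_u(\theta')|\le6\,d(\theta,\theta').
\end{equation}
Each term is at most $\delta=d(\theta,\theta')$. Consider the nodes with
$\psi_u(\theta)>\psi_u(\theta')$ and let $u_i$ be the first of them. Then
$\psi_{u_i}(\theta')<1$, so $\psi_{u_j}(\theta')=0$ for $j>i$. If $p>i+1$ then
$\psi_{u_{i+1}}(\theta)=1$, whence $\sum_{j>i+1}r_{u_j}\le r_{u_{i+1}}\le\delta$.
These nodes therefore contribute at most $3\delta$. Exchanging $\theta$ and
$\theta'$ proves \eqref{eq:lip}.

Choose disjoint blocks $I_0,\dots,I_{\kappa-1}$ of coordinates with $|I_l|=2^l$,
and let $Y_l$ be the average of $|\epsilon_i|$ over $I_l$. Label the children of
each node of level $l$ bijectively by the sign patterns on $I_l$. If $u$ has
label $\sigma$, let $e_u$ be the unit vector $2^{-l/2}\sigma$ supported on $I_l$.
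By always moving to the child labelled with the signs of $\epsilon$ we obtain a
random branch $(v_0^*,\dots,v_m^*)$. Let $\theta^*$ be the center of its leaf.
Then $\psi_{v_j^*}(\theta^*)=1$ for $j\ge1$ and
\begin{equation}\label{eq:greedy}
\langle\epsilon,e_{v^*_{j+1}}\rangle=2^{l(v_j^*)/2}\,Y_{l(v_j^*)}.
\end{equation}
The branch depends only on the signs of $\epsilon$, and given these each $Y_l$
has mean $\mu$.

For the first assertion let $A_\theta$ consist of the single point
$\frac16\sum_ur_u\psi_u(\theta)e_u$. By \eqref{eq:lip} this is an $(S,R)$-family,
and $w(A_\theta)=0$. Evaluating at $\theta^*$ and using \eqref{eq:greedy} gives
$\cE\ge\mu\len(\tau)/6\ge\len(\tau)/8$.

For the second let $\tau$ be wide and of depth $H$, and define
\[
A_\theta=\Big\{\frac16\sum_{j=1}^{m-1}s_{l(v_j)}\psi_{v_j}(\theta)\,e_{v_{j+1}}:
(v_0,\dots,v_m)\text{ is a branch of }\tau\Big\}.
\]
As $s_{l(v)}\le r_v$, each of these vectors has norm at most $R$ and is
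$1$-Lipschitz in $\theta$ by \eqref{eq:lip}. Fix $\theta$, with its path
$u_1,\dots,u_p$. For any branch the nonzero terms are those with $j\le q$, for
some $q\le p$, and for these $v_j=u_j$. In all of them but the last we also have
$v_{j+1}=u_{j+1}$. Only the last term thus has any freedom to correlate with
$\epsilon$, and
\[
6\,h(A_\theta)\le\sum_{j=1}^{p-1}s_{l(u_j)}|\langle\epsilon,e_{u_{j+1}}\rangle|
+S\Big(\mu+\sum_{l\ge1}|Y_l-\mu|\Big).
\]
The levels $l(u_j)$ are distinct and positive, and $Y_l$ has variance at most
$2^{-l}$. Hence $6w(A_\theta)\le S(1+2\sum_{l\ge1}2^{-l/2})\le6S$, and we have an
$(S,R)$-family. On the other hand the vector of the random branch at $\theta^*$
has inner product $\frac S6\sum_{j=1}^{m-1}Y_{l(v_j^*)}$ with $\epsilon$. So
$w(\bigcup A_\theta)\ge S(H-1)/8$ and $\cE\ge S(H-1)/8-S$.
\end{proof}

\subsection{From the Absence of Trees to Chains}

A \emph{$k$-tree on $(x,r)$} is a tree whose levels are all at least $k$ and
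whose root has center $x$ and radius $r$. A single node is a $k$-tree for every
$k$. The root may be \emph{moved} to $(x',r')$ whenever $r'\ge r+d(x,x')$. This
preserves \eqref{eq:tree}, length, depth and wideness.

The length of trees controls ordinary chaining, by the following lemma which is
proved in the appendix.

\begin{lemma}\label{lem:nets}
There are sets $V_0,\dots,V_\kappa\subset\Theta$ with $|V_0|=1$ and
$|V_k|\le N_{k+1}$ such that $\sum_{k\le\kappa}2^{k/2}d(\theta,V_k)\le C(L+\Delta)$
for every $\theta$.
\end{lemma}

A chain through all of these sets would pay $\kappa+1$ tolls. We enlarge the
sets so that the chain can jump over the levels at which the local depth does
not change.

\begin{lemma}\label{lem:tolls}
We have $\Gamma\le C\big(L+\Delta+S(H+1)\big)$.
\end{lemma}

\begin{proof}
For $0\le k\le\kappa$ let $H_k(\theta)\in\{0,\dots,H\}$ be the largest depth of a
wide $k$-tree on $(\theta,s_k)$. Moving roots shows that $H_k(\theta)$ is
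nonincreasing in $k$, and that for $k\ge1$
\begin{equation}\label{eq:compare}
H_k(x)\le H_{k-1}(\theta)\quad\text{if }d(\theta,x)\le s_k/4 .
\end{equation}

Take the sets $V_k$ of Lemma \ref{lem:nets}. Fix $k\le\kappa-3$ and $x\in V_k$ and let
\[
G_k(x)=\{\theta:d(\theta,x)\le s_k/4,\ H_{k+3}(\theta)\ge H_k(x)\}.
\]
For $\theta\in G_k(x)$ let $b(\theta)\ge k+3$ be the largest $b\le\kappa$ with
$H_b(\theta)\ge H_k(x)$. Select points $\theta_1,\theta_2,\dots$ as follows: among
the $\theta\in G_k(x)$ at distance greater than $4s_{b(\theta)}$ from all points
already selected, take one with maximal $b(\theta)$. The set of candidates
shrinks, so $b(\theta_i)$ is nonincreasing, and for $i<j$
\[
d(\theta_i,\theta_j)>4s_{b(\theta_j)}\ge2s_{b(\theta_i)}+2s_{b(\theta_j)}.
\]
Also $d(\theta_i,x)+2s_{b(\theta_i)}\le(1/4+2^{-1/2})s_k\le s_k$. For each $i$
there is a wide $b(\theta_i)$-tree on $(\theta_i,s_{b(\theta_i)})$ of depth at
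least $H_k(x)$. If $N_k$ points could be selected, we could attach these trees to
a root $(x,s_k)$ of level $k$ and obtain a wide $k$-tree of depth greater than
$H_k(x)$, which is impossible. So the selection stops with fewer than $N_k$ points.

Let $V_k'$ consist of $V_k$ and the points selected for all $x\in V_k$, and let
$V_k'=V_k$ for $k>\kappa-3$. Then $|V_k'|\le N_k|V_k|\le N_{k+2}$ and
\begin{equation}\label{eq:jump}
d(\theta,V_k')\le4s_{b(\theta)}\quad\text{for }\theta\in G_k(x),\ x\in V_k.
\end{equation}

Now fix $\theta$ and write $\delta_k=d(\theta,V_k)$. Call $k$ \emph{close} if
$\delta_k\le s_k/4$. Split $\{0,\dots,\kappa\}$ into the at most $H+1$ maximal
intervals on which $H_k(\theta)$ is constant, and let $[p,q]$ be one of them.
Suppose there is a close $k$ with $p+1\le k\le q-3$. Take the first one, and let
$x\in V_k$ be nearest to $\theta$. By \eqref{eq:compare} we have
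$H_q(\theta)=H_{k-1}(\theta)\ge H_k(x)$, so $\theta\in G_k(x)$ and $b(\theta)\ge q$.
We put the whole interval $[k,q]$ into our partition. By \eqref{eq:jump} it costs
\[
S+2^{q/2}d(\theta,V_k')\le S+4\cdot2^{q/2}s_q=5S.
\]
All levels not covered in this way become intervals of one point. Such a level
$k$ costs at most $S+2^{k/2}\delta_k$, which is at most $5\cdot2^{k/2}\delta_k$
unless $k$ is close. In $[p,q]$ only $p$, $q-2$, $q-1$ and $q$ can be both close
and uncovered. Therefore
\[
\cost_{V'}(\theta)\le5\sum_{k\le\kappa}2^{k/2}\delta_k+9S(H+1).
\]
Finally the first $\kappa+1$ terms of $(V_0,V_0,V_0',V_1',\dots)$ form an
admissible sequence. Use the interval $[0,1]$ and the intervals above shifted by
$2$, all cut off at $\kappa$. This at most doubles the last bound and adds
$S+2\Delta$, and Lemma \ref{lem:nets} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
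It remains to prove the lower bound. If $\Omega\le S$ then $\cE\ge c\,\Omega$ by
Lemma \ref{lem:single}. Otherwise the same lemma gives $S+\Delta\le C\cE$. Then
Lemma \ref{lem:family} gives $L+SH\le C\cE$, and Lemma \ref{lem:tolls} gives
$\Gamma\le C\cE$.
\end{proof}

In all our constructions $A_\theta$ is the set of values at $\theta$ of finitely
many $1$-Lipschitz maps. The theorem is therefore unchanged if we require each
individual function, and not only the class, to be Lipschitz in the parameter.

\section{Application Examples}\label{sec:appl}

We treat finitely many parameters first and show that smoothness does not remove
the iterated logarithm. Then we turn to other parameter spaces and to multitask
learning.

\subsection{Parametric Families}

\begin{proof}[Proof of Corollary \ref{cor:ball}]
Write $\nu=n/D$ and $y_i=\ell_i(\nu)$. Comparison of volumes gives
$(R/\eta)^D\le N(\eta)\le(3R/\eta)^D$ for $\eta\le R$.

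For the upper bound we may assume $J\le\log^*\nu$. For $1\le j\le J$ take a
minimal net $Q_j$ of radius $\eta_j=R/y_{J-j}$, so that
$4\sqrt{\ln|Q_j|}\le6\sqrt{Dy_{J-j+1}}$. For $x\in Q_j$, $j\ge2$, let
$\pi_j x\in Q_{j-1}$ be nearest to $x$. With the links \eqref{eq:links}, every
point of $\bigcup A_\theta$ is within $\eta_J$ of the Minkowski sum
\[
\bigcup_{x\in Q_1}A_x+\sum_{j=2}^J\ \bigcup_{x\in Q_j}B(\pi_jx,x).
\]
Apply Lemma \ref{lem:finite} to each summand, with radius $R$ for the first and
$\eta_{j-1}$ for the others. Since $\eta_J\sqrt n=R\sqrt{D/y_0}$, the excess is at most
\[
2(J-1)S+6R\sqrt{Dy_J}+6R\sqrt D\sum_{i=0}^{J-1}y_i^{-1/2}.
\]
Here $y_{J-1}\ge1$ and $y_{i-1}=e^{y_i}$ for $1\le i\le J-1$. The last sum is thus
at most $1+e^{-1/2}+e^{-e/2}+\dots<2$, which gives the explicit bound.

For the lower bound let $\Phi$ be the minimum in \eqref{eq:ball}. If
$\eta\ge R/(e\nu^{1/4})$ then $\eta\sqrt n\ge R\sqrt{Dy_1}/e$, and otherwise
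$\ln N(\eta)\ge Dy_1/4$. So $\Omega\ge\Phi/e$. Next let $V$ be admissible. The
points within $R\,8^{-2^k/D}$ of $V_k$ occupy at most a fraction $4^{-2^k}$ of the
volume of $\Theta$. These fractions sum to less than $1$, so some $\theta$ satisfies
\[
d(\theta,V_k)\ge R\,8^{-2^k/D}\quad\text{for all }k.
\]
Consider any partition with left endpoints $0=a_1<\dots<a_J$. Put
$a_{J+1}=\kappa+1$, $t_j=2^{a_j}/D$ and $q=\max_{j\le J}t_{j+1}64^{-t_j}$. Its
cost at $\theta$ is at least $JS+R\sqrt{Dq/2}$. Since $t_1\le1\le\nu<t_{J+1}$,
there is a $j$ with $t_j\le1<t_{j+1}$, so $q\ge1/64$. The numbers
$u_j=\max(t_j,q,3)$ satisfy $u_{j+1}\le u_j64^{u_j}\le\exp(\exp u_j)$. Hence
\[
\ell_{2J}(\nu)\le\ell_{2J}(u_{J+1})\le u_1\le192\,q,
\]
and the cost is at least $JS+R\sqrt{D\ell_{2J}(\nu)/384}\ge\Phi/20$. Thus
$\Gamma\ge\Phi/20$, and Theorem \ref{thm:main} gives $\cE\ge c\,\Phi$.
\end{proof}

\subsection{An Analytic Family}

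One might suspect that the factor $\log^*n$ is caused by the corners of the
functions $\psi_u$, or by the use of unbounded function classes. The following
example, which can be read independently of Section \ref{sec:theory}, excludes
both explanations.

\begin{theorem}
For all sufficiently large $n$ and any sample of $n$ distinct points there are
finite classes $\cF_\theta=\{f_{\lambda,\theta}:\lambda\in\Lambda\}$,
$\theta\in[-1,1]$, such that each $\theta\mapsto f_{\lambda,\theta}(x)$ is entire
and bounded by $1$ on the strip $|\operatorname{Im}\theta|\le1$, and
\[
\sup_\theta\cR(\cF_\theta,\bx)\le\frac8{\sqrt n},\qquad
\cR\Big(\bigcup_\theta\cF_\theta,\bx\Big)\asymp\frac{\log^*n}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Define $M_0=0$ and recursively $\alpha_j=4j\,9^{M_{j-1}}$,
$m_j=\lceil4^je^{2\alpha_j}\rceil$ and $M_j=M_{j-1}+m_j$. Let $J$ be the largest
index with $2^Jm_J\le n$. Each step involves a bounded number of exponentiations,
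so $J\ge c\log^*n$. Let $\Lambda=\prod_{j\le J}\{-1,1\}^{m_j}$. Write
$\lambda=(\lambda_{ji})\in\Lambda$ block after block as one string
$(\sigma_1,\dots,\sigma_{M_J})$ and set $\theta_\lambda=\sum_k(1+\sigma_k)3^{-k}$.
If two strings differ within their first $j$ blocks, the corresponding points are
at least $3^{-M_j}$ apart.

For $j\le J$ and $i\le m_j$ choose disjoint groups $G_{ji}$ of
$q_j=\lfloor n/(2^jm_j)\rfloor$ sample points. Define
\[
f_{\lambda,\theta}(x)=\frac{\sqrt n}{m_j\sqrt{q_j}}\,\lambda_{ji}\,
e^{-\alpha_j(\theta-\theta_\lambda)^2}\quad\text{for }x\in G_{ji},
\]
and zero elsewhere. The first factor is at most
$\sqrt{2^{j+1}/m_j}\le e^{-\alpha_j}$, which gives the bound on the strip. Let
$\zeta_{ji}$ be $q_j^{-1/2}$ times the sum of the Rademacher variables belonging
to $G_{ji}$, and let $Y_j=m_j^{-1}\sum_i|\zeta_{ji}|$. Then $1/2\le\EE Y_j\le1$ by
Khintchine's inequality, $Y_j$ has variance at most $4^{-j}$, and
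\begin{equation}\label{eq:analytic}
\frac1{\sqrt n}\sum_{k=1}^n\epsilon_kf_{\lambda,\theta}(x_k)
=\sum_{j\le J}e^{-\alpha_j(\theta-\theta_\lambda)^2}\frac1{m_j}\sum_i\lambda_{ji}\zeta_{ji}.
\end{equation}
Taking for $\lambda_{ji}$ the sign of $\zeta_{ji}$ and $\theta=\theta_\lambda$
shows that the union has complexity at least $J/\sqrt n$.

Now fix $\theta$. All $\lambda$ with $|\theta-\theta_\lambda|<3^{-M_j}/2$ have the
same $j$-th block. Call it $(\bar\lambda_{ji})_i$, chosen arbitrarily if there is
no such $\lambda$. For any $\lambda$ let $j^*$ be the first $j$ at which this
inequality fails, or $J+1$. For $j<j^*$ the $j$-th block of $\lambda$ is
$(\bar\lambda_{ji})_i$, and for $j>j^*$ the exponential in \eqref{eq:analytic} is
at most $e^{-j}$. So \eqref{eq:analytic} is bounded, uniformly in $\lambda$, by
\[
\sum_j\frac1{m_j}\Big|\sum_i\bar\lambda_{ji}\zeta_{ji}\Big|+\max_jY_j+\sum_je^{-j}Y_j,
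\]
whose expectation is at most $1+2+1$. Thus $\cR(\cF_\theta,\bx)\le8/\sqrt n$. By
Cauchy's estimate the functions are $1$-Lipschitz in real $\theta$, so
\eqref{eq:classes} applies with $D=\fW=1$ and gives the upper bound for the union.
\end{proof}

\subsection{Nonparametric Families}

The parameter may itself be a function, such as an unknown link function or
activation. Then the gain over a single net is much larger.

\begin{corollary}
Let $\Theta$ be a compact convex subset of a normed space such that $\ln N(\eta)$
is of order $\eta^{-p}$ as $\eta\to0$, with $0<p<2$. For fixed $S$ and $R$ and
$n\to\infty$, the excess $\cE$ is of order $\ln\ln n$, while $\Omega$ is of order
$n^{p/(2p+4)}$.
\end{corollary}

\begin{proof}
In this proof constants may depend on $\Theta$, $S$ and $R$. The order of
$\Omega$ follows by balancing its two terms, so we have to show that $\Gamma$ is
of order $\ln\kappa$. There is an admissible $V$ with $d(\theta,V_k)\le C2^{-k/p}$
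for all $\theta$ and $k$. Fix $1<\beta<2/p$ and use consecutive intervals of the
form $[a,\lfloor\beta a\rfloor]$, the last cut off at $\kappa$. There are at most
$C\ln\kappa$ of them and $\sum_a2^{\beta a/2-a/p}<\infty$. So $\Gamma\le C\ln\kappa$.

Conversely choose sets of $N_{k+2}$ points in $\Theta$ at mutual distances at
least $c2^{-k/p}$. Let $\theta_k$ be independent and uniform on these sets and let
$\theta=\sum_{k\ge0}2^{-k-1}\theta_k\in\Theta$. Given the other terms, at most one
value of $\theta_k$ puts $\theta$ in a given open ball of radius
$\rho_k=c2^{-k/p-k-2}$. As $\sum_kN_k/N_{k+2}<1$, for each admissible $V$ some
$\theta$ has $d(\theta,V_k)\ge\rho_k$ for all $k$. Consider a partition with left
endpoints $a_1<\dots<a_J$, and put $a_{J+1}=\kappa+1$. Either its cost at $\theta$
exceeds $\kappa$, or $2^{(a_{j+1}-1)/2}\rho_{a_j}\le\kappa$ for all $j$. In the
second case $a_{j+1}+\ln\kappa\le C(a_j+\ln\kappa)$, so $\kappa\le C^J\ln\kappa$
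and the tolls alone amount to $JS\ge c\ln\kappa$.
\end{proof}

All these spaces have finite $\gamma_2$, so the growth is due entirely to the
tolls. It cannot be avoided by making the continuum thinner.

\begin{corollary}
If $\Theta$ is uncountable and $S,R$ are fixed, then $\cE\to\infty$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The space contains a nonempty perfect set $P$. We claim that for all $m$, $k$,
$r>0$ and $x\in P$ there is a wide $k$-tree of depth $m$ on $(x,r)$ once $n$ is
large enough. This is clear for $m=0$. For the induction step choose $l\ge k$ with
$s_l\le r$, and $N_l$ distinct points of $P$ within $r/2$ of $x$. Give them radii
so small that \eqref{eq:tree} holds and attach wide $(l+1)$-trees of depth $m-1$.
Hence $H\to\infty$, and Lemma \ref{lem:family} applies.
\end{proof}

\subsection{Multitask Learning and the Limit $T\to\infty$}

Let there be $T$ tasks with inputs $x_{ti}$, $1\le i\le n$, and an arbitrary class
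$\mathcal G$ of shared feature maps. Task $t$ predicts with
$\varphi(\theta_t,g(x))$, where $g\in\mathcal G$ and $\theta_t$ lies in the unit
ball of a normed space of dimension $K\le n$. Suppose that for all $g$, $\theta$
and $\theta'$
\[
\frac1n\sum_i\varphi(\theta,g(x_{ti}))^2\le\omega_t^2,\qquad
\frac1n\sum_i\big(\varphi(\theta,g(x_{ti}))-\varphi(\theta',g(x_{ti}))\big)^2
\le\omega_t^2\|\theta-\theta'\|^2 .
\]
No regularity of $\varphi$ in its second argument is assumed. The strong and weak
parameters are
\[
\fS=\frac2{nT}\sup_{\theta_1,\dots,\theta_T}\EE\sup_{g\in\mathcal G}
\sum_{t,i}\epsilon_{ti}\varphi(\theta_t,g(x_{ti})),\qquad
\fW^2=\frac1T\sum_t\omega_t^2 .
\]
We apply \eqref{eq:classes} with the norm $\max_t\|\theta_t\|$, with $D=KT$ and
with $nT$ observations. The choice $J=\log^*(n/K)$ bounds the Rademacher
complexity of the whole multitask class by
\[
2\log^*(n/K)\,\fS+36\,\fW\sqrt{\frac Kn}.
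\]
The first term is the cost of learning the feature map when the task parameters
are known. Whenever it vanishes as $T\to\infty$ and $\fW$ stays bounded, what
remains is at most of order $\fW\sqrt{K/n}$. For linear $\varphi$ a limit without
logarithm is known \citep{MPR16}. The present bound holds for any Lipschitz
dependence on the task parameters: the factor $\sqrt{\ln(n/K)}$ which a single net
places on the limiting term is exchanged for an iterated logarithm on the
vanishing term.

\section{Appendix}

\subsection{The Proof of Lemma \ref{lem:nets}}

We adapt the interpolation and contraction argument of \citet{vH}, with the length
of trees in the role of the Gaussian width. Let $\alpha=1/100$ and for
$0\le k\le\kappa$ define
\[
P_k(\theta)=\sup\big\{\len(\tau)-\alpha2^{k/2}r:r>0,\ \tau\text{ is a $k$-tree on }(\theta,r)\big\}.
\]
Then $0\le P_{k+1}\le P_k\le L$, and moving roots shows that $P_k$ is Lipschitz
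with constant $\alpha2^{k/2}$. Put $g_k=P_k-P_{k+1}$ for $k<\kappa$, so that
$\sum_kg_k\le L$. For $x\in\Theta$ and $\rho>0$ let
\[
F_k(x,\rho)=\big\{\theta:d(\theta,x)\le\rho,\ g_k(\theta)\le\alpha^22^{k/2}\rho\big\}.
\]

We claim that $F_k(x,\rho)$ does not contain $N_k$ points $\theta_i$ at mutual
distances greater than $\rho/4$. Suppose it does, and write $t=2^{k/2}\rho$.
Choose $(k+1)$-trees $\tau_i$ on $(\theta_i,r_i)$ with
\[
\len(\tau_i)-\alpha2^{(k+1)/2}r_i\ge P_{k+1}(\theta_i)-\alpha^2t
\ge P_k(\theta_i)-2\alpha^2t.
\]
Since $\tau_i$ is also a $k$-tree, $P_k(\theta_i)\ge\len(\tau_i)-\alpha2^{k/2}r_i$.
Together these give $(\sqrt2-1)r_i\le2\alpha\rho$, so $r_i\le\rho/16$. By the
Lipschitz property we also have $\len(\tau_i)\ge P_k(x)-(\alpha+2\alpha^2)t$.
Enlarge each $r_i$ to $\rho/16$ and attach the trees $\tau_i$ to a root
$(x,9\rho/8)$ of level $k$. Then \eqref{eq:tree} holds, and the resulting $k$-tree
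shows that
\[
P_k(x)\ge P_k(x)+\Big(\frac1{16}-\alpha-2\alpha^2-\frac{9\alpha}8\Big)t>P_k(x).
\]
This contradiction proves the claim. So $F_k(x,\rho)$ has a $\rho/4$-net of fewer
than $N_k$ points.

Let $V_0$ be a single point. Obtain $V_{k+1}$ by adding to $V_k$ these nets for
all $x\in V_k$ and all $\rho\in\{2^{-i}\Delta:0\le i\le k\}$. By induction
$|V_{k+1}|\le(k+1)N_k|V_k|\le N_k^2N_{k+1}=N_{k+2}$. Fix $\theta$ and let
$\delta_k=d(\theta,V_k)$. Then
\begin{equation}\label{eq:contract}
\delta_{k+1}\le\frac{\delta_k}2+\alpha^{-2}2^{-k/2}g_k(\theta)+2^{-k}\Delta .
\end{equation}
Since $\delta_{k+1}\le\delta_k$, this is clear if $\delta_k\le2^{-k}\Delta$.
Otherwise one of our values of $\rho$ satisfies $\rho/2<\delta_k\le\rho$. Let
$x\in V_k$ be nearest to $\theta$. If $\theta\in F_k(x,\rho)$ then
$\delta_{k+1}\le\rho/4\le\delta_k/2$. If not, then
$\delta_{k+1}\le\rho\le\alpha^{-2}2^{-k/2}g_k(\theta)$. This proves \eqref{eq:contract}.

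Multiply \eqref{eq:contract} by $2^{(k+1)/2}$ and sum over $k<\kappa$. With
$\Sigma=\sum_{k\le\kappa}2^{k/2}\delta_k$ and $\delta_0\le\Delta$ we obtain
$\Sigma\le\Sigma/\sqrt2+C(L+\Delta)$, and the lemma follows. \qed

\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{BM}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk
bounds and structural results. \emph{Journal of Machine Learning Research},
3:463--482, 2002.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Chu and Raginsky(2023)]{CR}
Y.~Chu and M.~Raginsky. A chain rule for the expected suprema of Bernoulli
processes. arXiv:2304.14474, 2023.

\bibitem[Golowich et~al.(2018)]{GRS}
N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of
neural networks. In \emph{Conference on Learning Theory}, 2018. arXiv:1712.06541.

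\bibitem[Gu\'edon and Zvavitch(2003)]{GZ}
O.~Gu\'edon and A.~Zvavitch. Supremum of a process in terms of trees. In
\emph{Geometric Aspects of Functional Analysis}, pages 136--147. Springer, 2003.

\bibitem[Krahmer et~al.(2014)]{KMR}
F.~Krahmer, S.~Mendelson and H.~Rauhut. Suprema of chaos processes and the
restricted isometry property. \emph{Communications on Pure and Applied
Mathematics}, 67, 2014. arXiv:1207.0235.

\bibitem[Littlestone(1988)]{Lit}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new
linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Maurer(2014)]{Mau14}
A.~Maurer. A chain rule for the expected suprema of Gaussian processes. In
\emph{Algorithmic Learning Theory}, pages 245--259, 2014. arXiv:1411.2635.

\bibitem[Maurer et~al.(2014)]{MPR14}
A.~Maurer, M.~Pontil and B.~Romera-Paredes. An inequality with applications to
structured sparsity and multitask dictionary learning. In \emph{Conference on
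Learning Theory}, 2014. arXiv:1402.1864.

\bibitem[Maurer et~al.(2016)]{MPR16}
A.~Maurer, M.~Pontil and B.~Romera-Paredes. The benefit of multitask
representation learning. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Talagrand(1987)]{Tal87}
M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Mathematica},
159:99--149, 1987.

\bibitem[Talagrand(2014)]{Tal14}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem[Tripuraneni et~al.(2020)]{TJJ}
N.~Tripuraneni, M.~I. Jordan and C.~Jin. On the theory of transfer learning: the
importance of task diversity. In \emph{Advances in Neural Information Processing
Systems}, 2020. arXiv:2006.11650.

\bibitem[van Handel(2018)]{vH}
R.~van Handel. Chaining, interpolation and convexity II: the contraction
principle. \emph{Annals of Probability}, 46, 2018. arXiv:1610.05199.

\end{thebibliography}
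\end{document}
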